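# Identifiability of Label Noise Transition Matrices Far Below Kruskal's Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When label noise varies across hidden groups of instances, the transition matrices are parameters of a latent class model with $r=|G|K$ states, for $|G|$ groups and $K$ classes. Kruskal's theorem identifies this model from three observations if their Kruskal ranks add up to $2r+2$. We show that well-conditioned models need far less, with no randomness or genericity assumption. At any fixed condition number, one noisy label and two features of robust Kruskal rank $O(\sqrt r)$ identify the model among well-conditioned models, and the order $\sqrt r$ is necessary. For general third-order tensors with factor matrices of bounded norm, robust Kruskal ranks $(k,k,2)$ suffice, where $k$ depends only on the condition number and not on $r$. Both results come with noise-tolerant polynomial-time algorithms. The second decomposes a deterministic class of $n\times n\times n$ tensors with up to $n^{1+c}$ components.

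## 1 Introduction

A learner who knows the transition matrix $T(X)$, the law of the noisy label $\tilde Y$ given the true label $Y$ and the instance $X$, can correct for label noise. Liu, Cheng and Zhang [1] asked when noisy data determine this matrix, and answered through Kruskal's theorem [2]. Their most realistic setting has one noisy label per instance and an unobserved group $G$ that selects the transition matrix. There they require $2|G|K-1$ conditionally independent features.

This cost comes from Kruskal's theorem. With $r=|G|K$ hidden states and three observations, the Kruskal ranks must add up to $2r+2$. The noisy label contributes at most $K$, so the features must have rank linear in $r$. The inequality cannot be improved for arbitrary matrices [3], and its robust version [4] assumes the same inequality.

This leaves two questions. (1) Is linear growth still needed when the model is well conditioned? (2) If not, can the matrices be computed efficiently? We prove the following.

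1. One noisy label and two features of robust Kruskal rank $\kappa^{O(1)}\sqrt r$ identify the model, where $\kappa$ is a condition number. The label only has to separate pairs of states (Theorem 2).
2. The order $\sqrt r$ is necessary (Theorem 3).
3. For third-order tensors whose factors have spectral norm at most $\kappa$, robust Kruskal rank $\kappa^{O(1)}$ suffices for any number of components (Theorem 4).

In the first and third results, the parameters are recovered in polynomial time. Both also assume that certain Khatri–Rao products are well conditioned, which is the quantitative form of a necessary condition for a unique decomposition.

Sections 2 and 3 give the model and the tools. Section 4 states the results, Section 5 instantiates them, and Section 6 discusses their limits. Full proofs are in the Appendix.

### 1.1 Related works

Single-label methods based on anchor points [5] or sufficiently scattered posteriors [6] concern one matrix shared by all instances. The hidden-group model is from [1], which builds on [7].

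Lovitz and Petrov [8] generalized Kruskal's condition, and Sivan [9] gave a polynomial-time algorithm under their condition. For an $n_1\times n_2\times n_3$ tensor it requires $2r+2\le n_1+n_2+n_3$.

Generic tensors are identifiable at much higher rank [10], but known algorithms for them stop early. For $n_1\le n_2\le n_3$, Kothari, Moitra and Wein [11] approach $r=n_2+n_3$. The methods of [12, 13] allow $r$ of order $n_1n_2$, but need linearly independent columns in the third factor. When that factor is the noisy label, this forces $|G|=1$.

For random components, sum-of-squares algorithms reach $r\approx n^{3/2}$ [14, 15]. Anandkumar, Ge and Janzamin [16] handle $r=O(n)$ under incoherence and further random-like conditions. We do not assume incoherence.

We borrow several ideas. Searching for rank-one combinations of slices is classical [12]. Rounding by polynomial reweighting is from [17]. Using Gaussian matrix series to round systems with certifiably few solutions is from [15], where the solutions are mapped to nearly orthonormal vectors; our Lemma 2 needs only pairwise separation. Tracking column and spectral errors together during refinement follows [16].

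## 2 Formulation

The hidden state is $Z=(G,Y)$, with values in $[r]$. We observe a noisy label $\tilde Y\in[K]$ and two features $R_1,R_2\in\mathbb R^n$ of the instance. The three are independent given $Z$, but coordinates within a feature may be dependent. Every state and label has positive probability.

For $j=(g,y)$, the vector $t_j=\mathbb P(\tilde Y=\cdot\mid Z=j)$ is row $y$ of the transition matrix $T_g$ of group $g$. Define
$$a_j=\mathbb E[R_1\mid Z=j],\qquad b_j=\mathbb E[R_2\mid Z=j],\qquad w_j(u)=\mathbb P(Z=j\mid \tilde Y=u).$$
Let $A,B,W$ have these columns. Each row of $W$ sums to one. The observable matrices $\mathbb E[R_1R_2^\top\mid\tilde Y=u]$ are the slices of the tensor
$$M=[A,B,W]:=\sum_{j=1}^r a_j\otimes b_j\otimes w_j .$$

**Definition 1 (Identifiability).** A family of models is identifiable if any two members with the same law of $(R_1,R_2,\tilde Y)$ have the same law of $(Z,R_1,R_2,\tilde Y)$, up to relabeling the states.

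Suppose each row of each $T_g$ has its unique maximum on the diagonal. Then $t_j$ reveals the true label of state $j$, so identifiability also determines the instance-level matrix $\mathbb P(\tilde Y\mid Y,R_1,R_2)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\circ$ for the entrywise product. The Khatri–Rao product $A\odot B$ has columns $a_j\otimes b_j$, and $\sigma_{\min}(U)=\min_{|f|=1}|Uf|$. A vector is $k$-sparse if it has at most $k$ nonzero entries. Throughout, $\kappa\ge2$.

## 3 Preliminary

### 3.1 Kruskal's identifiability result

The Kruskal rank $\mathsf{Kr}(A)$ is the largest $k$ such that any $k$ columns of $A$ are linearly independent.

**Theorem 1 ([2]).** If $\mathsf{Kr}(A)+\mathsf{Kr}(B)+\mathsf{Kr}(W)\ge2r+2$, then $[A,B,W]$ has only one decomposition into $r$ rank-one terms.

**Definition 2 (Robust Kruskal rank [4]).** We write $\mathsf{Kr}_\kappa(A)\ge k$ if $|Af|\ge|f|/\kappa$ for every $k$-sparse $f$.

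A matrix with more columns than rows has no left inverse. Robust Kruskal rank supplies an entrywise approximation to one. Such inverses also appear in topic modeling [18]. The proof uses Maurey's sampling argument, as in [19].

**Lemma 1.** Suppose $A$ has unit columns and $\mathsf{Kr}_\kappa(A)\ge k\ge2$. For every $j$ there is $x_j$ with $|x_j|\le\kappa$ and $\|A^\top x_j-e_j\|_\infty\le\kappa/\sqrt{k-1}$.

### 3.2 Sum-of-squares proofs

Let $\mathcal P=\{g_i\ge0\}$ be a polynomial system, with each equation written as two inequalities. We write $\mathcal P\vdash f\ge0$ if $f=\sigma_0+\sum_i\sigma_ig_i$ for sums of squares $\sigma_i$, with all degrees bounded by an absolute constant.

Such inequalities can be added, and multiplied by sums of squares. They include the Cauchy–Schwarz inequality, and any nonnegative quadratic form or nonnegative univariate polynomial evaluated at polynomials.

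A *pseudo-expectation* for $\mathcal P$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$, with $\tilde{\mathbb E}1=1$, that is nonnegative on all $s^2$ and $s^2g_i$. We fix an absolute constant $D$ exceeding all degrees in our proofs. Every real solution gives a pseudo-expectation, and finding one is a semidefinite program [15].

Running times refer to real arithmetic. Semidefinite programs and eigenvalue problems of polynomial size count as exact polynomial-time operations.

## 4 Identifiability Below Kruskal's Bound

In this section, $C$ is a sufficiently large absolute constant.

### 4.1 A single noisy label and two features

**Definition 3 (Informative noisy label).** The label $\tilde Y$ is $\kappa$-informative if $\|Wf\|_\infty\ge|f|/\kappa$ for every 2-sparse $f$.

This is a robust form of $\mathsf{Kr}(W)\ge2$. It allows many more states than labels.

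**Definition 4 (Informative features).** The pair $(R_1,R_2)$ is $(k,\kappa)$-informative if $|Af|$ and $|Bf|$ lie in $[|f|/\kappa,\ \kappa|f|]$ for every $k$-sparse $f$, and $\sigma_{\min}(A\odot B)\ge1/\kappa$.

Some condition on $A\odot B$ is unavoidable, because a vector in its kernel can be added to any row of $W$ without changing $M$.

**Theorem 2.** Let $k\ge\kappa^C\sqrt r$. The family of models with at most $r$ states, a $\kappa$-informative noisy label and $(k,\kappa)$-informative features is identifiable.

Suppose also that $|R_1|,|R_2|\le F$ and every label has probability at least $\pi_0$. Then, with probability at least $0.8$, all rows $t_j$ can be estimated to total variation $\delta$ with $\mathrm{poly}(n,K,\kappa,F,1/\pi_0,1/\delta)$ samples and time.

### 4.2 The necessity of the square root

**Theorem 3.** For infinitely many $k$, the family of models with $64k^2+1$ states, a $5$-informative noisy label and $(k,5)$-informative features is not identifiable. Two of its members have the same observable law and different sets of rows $t_j$.

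So for each fixed $\kappa\ge5$, the threshold is $k=\Theta(\sqrt r)$.

### 4.3 General tensors and constant Kruskal rank

For factors of bounded spectral norm, $k$ need not grow at all, and the third factor need not be stochastic.

**Theorem 4.** Let $k\ge\kappa^C$. Consider all triples of real matrices with at most $n$ rows such that

- $\|A\|,\|B\|,\|W\|\le\kappa$;
- $\mathsf{Kr}_\kappa(A)\ge k$, $\mathsf{Kr}_\kappa(B)\ge k$ and $\mathsf{Kr}_\kappa(W)\ge2$;
- each of $A\odot B$, $A\odot W$, $B\odot W$ has $\sigma_{\min}\ge1/\kappa$.

Within this class, the tensor $[A,B,W]$ determines its rank-one terms and their number. A randomized algorithm computes them to accuracy $2^{-s}$ in time $\mathrm{poly}(n,\kappa,s)$.

The polynomial dependence of $k$ on $\kappa$ cannot be removed.

**Proposition 5.** For every even $\kappa\ge4$, uniqueness in this class fails when $k=\kappa/2$.

### 4.4 A common generalization

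Let $p\in\{1,2\}$ and $1/p+1/q=1$. Theorem 2 will be the case $p=1$, and Theorem 4 the case $p=2$. For matrices with at most $n$ rows, consider three conditions.

- **(C1)** $|Af|,|Bf|\le\kappa\|f\|_p$ and $\|W^\top z\|_p\le\kappa\|z\|_p$ for all $f,z$.
- **(C2)** $\mathsf{Kr}_\kappa(A),\mathsf{Kr}_\kappa(B)\ge k$, and $\|Wf\|_q\ge|f|/\kappa$ for every 2-sparse $f$.
- **(C3)** $\sigma_{\min}(A\odot B)\ge1/\kappa$. If $p=2$, the same holds for $A\odot W$ and $B\odot W$.

For a tensor $E$, let $\|E\|_{(1)}=\max_u\|E(\cdot,\cdot,e_u)\|_F$, and let $\|E\|_{(2)}$ be the largest spectral norm of its three flattenings. In both cases $\|E(\cdot,\cdot,z)\|_F\le\|E\|_{(p)}\|z\|_p$.

**Theorem 6.** There are an absolute constant $C_0$ and a randomized algorithm with the following property. Suppose (C1) and (C2) hold. The algorithm receives $\kappa$, a tensor $\hat M$ with $\|\hat M-M\|_{(p)}\le\eta$, and a number $\varepsilon\ge\max\{\eta,k^{-1/2}\}$. In each case below, with probability at least $0.9$, it returns one estimate of each term $a_j\otimes b_j\otimes w_j$. Errors are in $\|\cdot\|_{(p)}$.

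**(a)** If $\varepsilon\le\kappa^{-C_0}$, each error is at most $\kappa^{C_0}\varepsilon$, in time $\mathrm{poly}(n,\kappa)$.

**(b)** Suppose (C3) also holds, a bound $L\ge\max\{1,\|A\|,\|B\|\}$ is given, and $\varepsilon\le\kappa^{-C_0}/L$. Then each error is at most $\kappa^{C_0}\eta+2^{-s}$, in time $\mathrm{poly}(n,\kappa,s)$.

*Proof sketch.* By Lemma 1, $M(x_j,\cdot,\cdot)$ is close to the rank-one matrix $b_jw_j^\top$. Conversely, if $x$ is bounded and $M(x,\cdot,\cdot)$ is close to a rank-one matrix of non-negligible size, then its column direction is close to some $b_j$. This converse has a constant-degree sum-of-squares proof. That proof uses the vectors of Lemma 1 as coefficients, so the Kruskal rank itself never has to be certified.

Lemma 2 below turns this proof into an algorithm, which gives (a). For (b), the same vectors show that the Jacobian is well conditioned near the estimates, and a constrained Gauss–Newton iteration converges. ∎

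**Lemma 2 (Rounding).** Let $\mathcal P$ be a bounded-degree system of size $\mathrm{poly}(N)$. Let $\phi$ be a vector of $\mathrm{poly}(N)$ polynomials of degree at most 3, and let $P\ge16$ and $0<\zeta\le P^{-7}$.

Suppose there are unknown unit vectors $\phi_1,\dots,\phi_r$, with $r\le N$ and pairwise distances at least $1/P$, and unknown polynomials $h_j$ of degree at most 3, such that
$$\mathcal P\vdash\quad|\phi|^2\le1,\qquad 1\le\sum_jh_j^2\le P,\qquad\sum_jh_j^2|\phi-\phi_j|^2\le\zeta^2.\tag{1}$$
In time $\mathrm{poly}(N,P)$, with probability at least $1-N^{-3}$, one can compute a list with two properties. Each entry is within $\zeta$ of some $\phi_j$. Each $\phi_j$ that $\phi$ attains at a real solution of $\mathcal P$ is within $\zeta$ of some entry.

## 5 Instantiations and Practical Implications

### 5.1 Unknown groupings

Suppose $(G,Y)$ is uniform and each $T_g$ is doubly stochastic with diagonal entries at least $2/3$. Suppose different groups confuse each class differently: for all $y$ and $g\ne g'$, some label $u$ has
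$$\left|\frac{T_g[y,u]}{T_g[y,y]}-\frac{T_{g'}[y,u]}{T_{g'}[y,y]}\right|\ge\rho .$$
Then $w_j=t_j/|G|$, and any two rows $t_i,t_j$ have a $2\times2$ minor of size at least $\rho/3$. Hence the label is $(6|G|/\rho)$-informative, whatever the number of classes. Groups that differ only in their rate of uniform noise have $\rho=O(1/K)$ and gain nothing from our bounds.

### 5.2 The dimension of the features

To see that the hypotheses can be met, give $A$ and $B$ independent entries $\pm n^{-1/2}$. With high probability the sparse bounds in Definition 4 hold with constant 2, for some $k=\Omega(n/\log r)$ [20].

Given $A$, the Gram matrix of $A\odot B$ has mean $I$. It is a sum of $n$ independent positive semidefinite matrices of norm $\|A\|^2/n\le4\lceil r/k\rceil/n$. By the matrix Chernoff bound [21], it is at least $I/2$ with high probability once $n\gg\sqrt r\log r$.

Theorem 2 therefore applies at $n=\kappa^{O(1)}\sqrt r\log r$, whereas Theorem 1 requires $n>r/2$. The same estimates for three matrices show that the class in Theorem 4 has members with $r=n^{1+c}$, for an absolute $c>0$. Randomness only supplies examples here; the theorems cover every matrix satisfying their hypotheses.

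### 5.3 Approximate identification

**Corollary 7.** Suppose the label is $\kappa$-informative, $|a_j|,|b_j|\le\kappa$, and $\mathsf{Kr}_\kappa(A),\mathsf{Kr}_\kappa(B)\ge k\ge\kappa^C$. From $M$ and the means $\mathbb E[R_i\mid\tilde Y]$, a randomized polynomial-time algorithm finds $r$ and all inverse noise rates $\mathbb P(Z=j\mid\tilde Y=u)$ to within $\kappa^C/\sqrt k$.

No spectral or Khatri–Rao condition is needed here. For the features of Section 5.2, dimension $\kappa^{O(1)}\delta^{-2}\log r$ gives accuracy $\delta$.

## 6 Concluding Remarks

For well-conditioned hidden-group models, the Kruskal rank needed for identification is of order $\sqrt r$. For tensors with factors of bounded norm it is constant. In both cases recovery takes polynomial time.

The results have three limits. First, uniqueness holds within the stated families, whereas Kruskal's theorem excludes every other $r$-term decomposition. Second, the exponent $C$ and the degree of the semidefinite programs are large and unoptimized. Third, we do not analyze bit complexity. The best exponent in Theorem 4, and a practical algorithm, remain open.

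## References

[1] Y. Liu, H. Cheng, K. Zhang. Identifiability of label noise transition matrix. arXiv:2202.02016.

[2] J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.

[3] H. Derksen. Kruskal's uniqueness inequality is sharp. *Linear Algebra Appl.*, 2013.

[4] A. Bhaskara, M. Charikar, A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. arXiv:1304.8087.

[5] T. Liu, D. Tao. Classification with noisy labels by importance reweighting. *IEEE TPAMI*, 2016.

[6] X. Li, T. Liu, B. Han, G. Niu, M. Sugiyama. Provably end-to-end label-noise learning without anchor points. arXiv:2102.02400.

[7] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

[8] B. Lovitz, F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633.

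[9] S. Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693.

[10] L. Chiantini, G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*, 2012.

[11] P. Kothari, A. Moitra, A. Wein. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344.

[12] L. De Lathauwer. A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. *SIAM J. Matrix Anal. Appl.*, 2006.

[13] N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *FOCS*, 2023.

[14] R. Ge, T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. arXiv:1504.05287.

[15] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. arXiv:1610.01980.

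[16] A. Anandkumar, R. Ge, M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180.

[17] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

[18] S. Arora, R. Ge, F. Koehler, T. Ma, A. Moitra. Provable algorithms for inference in topic models. *ICML*, 2016.

[19] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[20] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.

[23] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 2002.

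## Appendix: Omitted Proofs

### Proof for Lemma 1

Fix $f\ne0$. Let $U$ be the average of $k$ independent vectors, each equal to $\|f\|_1\,\mathrm{sign}(f_l)e_l$ with probability $|f_l|/\|f\|_1$. Put $Q=A^\top A-\kappa^{-2}I$. Since $U$ is $k$-sparse and $Q_{ll}\le1$,
$$0\le\mathbb E\,U^\top QU\le(1-1/k)f^\top Qf+\|f\|_1^2/k .$$
Hence $f_j\le|f|\le\kappa|Af|+\mu\|f\|_1$, where $\mu=\kappa/\sqrt{k-1}$. The right side is the support function of the compact convex set $\{A^\top x+\xi:|x|\le\kappa,\ \|\xi\|_\infty\le\mu\}$. That set therefore contains $e_j$. ∎

### Proof for Lemma 2

Let $\tilde{\mathbb E}$ be any pseudo-expectation for $\mathcal P$. Put $m=\lceil c\log N/\log P\rceil$ for a large constant $c$. Draw a matrix $\Gamma$ with $m$ rows and independent $\mathcal N(0,1/m)$ entries.

**Step 1: the random projection.** We claim that with probability at least $1-N^{-4}$,
$$|\Gamma\phi_j|\le P,\qquad|\Gamma(\phi_i-\phi_j)|\ge P^{-2}\quad(i\ne j),\tag{2}$$
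and, simultaneously for all polynomials $v$ of degree at most 3,
$$\sum_j\tilde{\mathbb E}\big[v^2h_j^2|\Gamma(\phi-\phi_j)|^2\big]\le P\zeta^2\,\tilde{\mathbb E}v^2.\tag{3}$$

The tail of $\chi^2_m/m$ beyond $t$, on either side of 1, has probability at most $(te^{1-t})^{m/2}$. Taking $t=P^{\pm2}$ shows that each inequality in (2) fails with probability at most $P^{-m/2}$.

For (3), give polynomials the inner product $\tilde{\mathbb E}[fg]$ and factor out null vectors. Let $\mathcal H$ be the resulting space in degree at most 3, and $\mathcal H'$ the space of $r$-tuples in degree at most 9. For each coordinate $s$ of $\phi$, define
$$V_s:\mathcal H\to\mathcal H',\qquad V_sv=\big(v\,h_j\,(\phi-\phi_j)_s\big)_j .$$
By (1), these maps are well defined and $\sum_sV_s^*V_s\preceq\zeta^2I$.

The vector $V_s^*f$ is the projection of $\sum_jf_jh_j(\phi-\phi_j)_s$ onto $\mathcal H$. Cauchy–Schwarz and (1) give
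$$\sum_s\|V_s^*f\|^2\le\tilde{\mathbb E}\Big[\Big(\sum_jf_j^2\Big)\sum_jh_j^2|\phi-\phi_j|^2\Big]\le\zeta^2\|f\|^2 .$$
Thus the symmetric operators $H_s=\begin{pmatrix}0&V_s^*\\V_s&0\end{pmatrix}$ satisfy $\sum_sH_s^2\preceq\zeta^2I$.

Let $H=\sum_sg_sH_s$ with independent standard Gaussians $g_s$. Wick's formula writes $\mathbb EH^{2d}$ as a sum over $(2d-1)!!$ pairings. Each pairing contributes an operator of norm at most $\zeta^{2d}$ (compare [22]).

To see this, give each pair an auxiliary tensor factor. Apply $f\mapsto\sum_sH_sf\otimes e_s$ when the pair opens, and its adjoint when the pair closes. The contribution is the product of these $2d$ maps, each of norm at most $\zeta$.

Summing the exponential series gives $\|\mathbb E\exp(H^2/4\zeta^2)\|\le\mathbb Ee^{g_1^2/4}=\sqrt2$. Let $H^{(1)},\dots,H^{(m)}$ be the independent copies given by the rows of $\sqrt m\,\Gamma$. Repeated use of the Golden–Thompson inequality $\mathrm{Tr}\,e^{X+Y}\le\mathrm{Tr}\,e^Xe^Y$, as in [23], gives
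$$\mathbb E\,\mathrm{Tr}\exp\Big(\sum_t(H^{(t)})^2/4\zeta^2\Big)\le N^{O(1)}2^{m/2}.$$
By Markov's inequality, $m^{-1}\sum_t(H^{(t)})^2\preceq P\zeta^2I$ except with probability $N^{O(1)}(\sqrt2e^{-P/4})^m\le N^{O(1)}P^{-m}$. Restricting to $\mathcal H$ gives (3). A large $c$ proves the claim.

**Step 2: finding one point.** Put $\delta=P^{-6}$, so that $P\zeta^2\le\delta^2$. Let $\Lambda$ consist of the points of $(\delta/\sqrt m)\mathbb Z^m$ of norm at most $P+\delta$. It is a $\delta$-net of the ball of radius $P$. By comparing volumes, it has $P^{O(m)}=\mathrm{poly}(N,P)$ points.

Minimize
$$\tilde{\mathbb E}\big[v^2|\Gamma\phi-\lambda|^2\big]\qquad\text{over }\lambda\in\Lambda,\quad\deg v\le3,\quad\tilde{\mathbb E}v^2=1.$$
This takes one eigenvalue computation for each $\lambda$.

Apply (3) with $v=1$ and use $\sum_i\tilde{\mathbb E}h_i^2\ge1$. Some $i$ with $\tilde{\mathbb E}h_i^2>0$ then has $\tilde{\mathbb E}[h_i^2|\Gamma(\phi-\phi_i)|^2]\le\delta^2\tilde{\mathbb E}h_i^2$. Taking $v$ proportional to $h_i$ and $\lambda$ nearest to $\Gamma\phi_i$ shows that the minimum is at most $4\delta^2$.

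Now let $(v,\lambda)$ be a minimizer, and put $m_l=\tilde{\mathbb E}[v^2h_l^2]$. By (1) and (3),
$$\sum_lm_l|\Gamma\phi_l-\lambda|^2\le2P\zeta^2+8P\delta^2\le10P\delta^2 .$$
Let $\Gamma\phi_j$ be the projected point closest to $\lambda$. By (2), all others are at distance at least $P^{-2}/2$ from $\lambda$. Hence $\sum_{l\ne j}m_l\le40P^5\delta^2$. Since $\mathcal P\vdash|\phi-\phi_j|^2\le4$,
$$\tilde{\mathbb E}\big[v^2|\phi-\phi_j|^2\big]\le\sum_l\tilde{\mathbb E}\big[v^2h_l^2|\phi-\phi_j|^2\big]\le\zeta^2+160P^5\delta^2\le(8P)^{-2}.\tag{4}$$
So $\psi=\tilde{\mathbb E}[v^2\phi]$ is within $1/(8P)$ of $\phi_j$.

**Step 3: finding all points.** Add the constraint $|\phi-\psi|^2\ge(2P)^{-2}$. Repeat Steps 1 and 2 with fresh randomness until no pseudo-expectation exists.

No index is found twice. Otherwise (4) would give $\tilde{\mathbb E}[v^2|\phi-\psi|^2]\le4(8P)^{-2}$ for an earlier $\psi$, contradicting its constraint. A real solution attaining a point $\phi_l$ not yet found satisfies all added constraints. Thus there are at most $r$ rounds, and every attained point is found.

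**Step 4: accuracy.** Take each $\psi$ found, say near $\phi_j$. Add to the original $\mathcal P$ only the constraint $|\phi-\psi|^2\le(8P)^{-2}$. This system is feasible if $\phi_j$ is attained. If it has no pseudo-expectation, discard $\psi$.

For $l\ne j$, the system proves
$$|\phi-\phi_l|^2\ge\tfrac12|\psi-\phi_l|^2-|\phi-\psi|^2\ge(2P)^{-2}\ge|\phi-\phi_j|^2 .$$
Any pseudo-expectation for it therefore has
$$\tilde{\mathbb E}|\phi-\phi_j|^2\le\tilde{\mathbb E}\sum_lh_l^2|\phi-\phi_j|^2\le\tilde{\mathbb E}\sum_lh_l^2|\phi-\phi_l|^2\le\zeta^2 .$$
Output $\tilde{\mathbb E}\phi$. ∎

### Proof for Theorem 6(a)

**Conventions.** The norms of $a_j$ and $b_j$ lie in $[1/\kappa,\kappa]$. Move them into $w_j$. After replacing $(\kappa,L)$ by $(\kappa^3,\kappa L)$, all hypotheses persist and $|a_j|=|b_j|=1$.

We write $X\lesssim Y$ or $X=O(Y)$ for $|X|\le\kappa^cY$, where $c$ is an absolute constant that does not depend on $C_0$. The constant $C_0$ is chosen last.

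By (C1) and (C2), $r\le N:=\kappa^4n$. For $p=1$, sum the absolute entries of $W$; for $p=2$, sum their squares.

We use three facts.

- **(F1)** By Lemma 1, there are $x_j,y_j$ of norm at most $\kappa$ such that $A^\top x_j-e_j$ and $B^\top y_j-e_j$ have sup norm at most $2\kappa\varepsilon$.
- **(F2)** By (C2) and Hahn–Banach, for each $j$ there is $z$ with $\|z\|_p\le\kappa$ and $\langle w_j,z\rangle=1$. We may also require $\langle w_l,z\rangle=0$ for any one $l\ne j$.
- **(F3)** Let $\gamma=W^\top z$ with $\|z\|_p\le1$. By (C1), and Cauchy–Schwarz if $p=1$, every $f$ satisfies
$$|B(f\circ\gamma)|^2\le\kappa^2\sum_l|\gamma_l|^pf_l^2,\qquad\sum_l|\gamma_l|^p\le\kappa^2 .$$
In particular $|B(f\circ\gamma)|\le\kappa^2\|f\|_\infty$. The same holds for $A$.

**The system.** Take vector variables $x,b$. Put $\Pi=I-bb^\top$ and $\varepsilon_1=3\kappa^3\varepsilon$. The system $\mathcal P$ contains
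$$|x|^2\le\kappa^2,\qquad|b|^2=1,\qquad\hat M(x,b,z)\ge1/(2\kappa),$$
and further constraints that depend on $p$.

- If $p=1$, we use one system for each fixed $z=e_u$. It includes $|\Pi\hat M(x,\cdot,e_v)|^2\le\varepsilon_1^2$ for all $v$.
- If $p=2$, then $z$ is a variable with $|z|^2=1$. We include $Q^\top Q+S^\top S=\varepsilon_1^2I$, where $Q=\Pi\hat M(x,\cdot,\cdot)$ and $S$ is a matrix variable.

In both cases, for every fixed $z'$,
$$\mathcal P\vdash|\Pi\hat M(x,\cdot,z')|^2\le\varepsilon_1^2\|z'\|_p^2.\tag{5}$$

Let $\phi=bb^\top$ and $\phi_j=b_jb_j^\top$. These are unit vectors, and (C2) gives $|\phi_i-\phi_j|\ge1/\kappa$ for $i\ne j$.

By (F1) and (F3), $|\hat M(x_j,\cdot,z')-\langle w_j,z'\rangle b_j|\le\varepsilon_1\|z'\|_p$. Also $\|w_j\|_q\ge1/\kappa$. Hence $x=\pm x_j$ and $b=b_j$ extend to a real solution of one of the systems, so every $\phi_j$ is attained.

It remains to prove (1). For a vector of polynomials, $f=O(Y)$ will mean $\mathcal P\vdash|f|^2\le\kappa^cY^2$. This notation respects sums and products of boundedly many terms. Put
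$$\alpha=A^\top x,\qquad\beta_j=\langle b,y_j\rangle,\qquad t(z')=M(x,\cdot,z'),\qquad s(z')=\langle b,t(z')\rangle .$$
For fixed $z'$ with $\|z'\|_p\le\kappa$, each of $\alpha_j$, $\beta_j$ and $s(z')$ is $O(1)$. By (5) and the noise bound, $\Pi t(z')=O(\varepsilon)$.

**At most one coordinate of $\alpha$ is large.** Let $\gamma=W^\top z'$ and $\xi=B^\top y_j-e_j$. By (F3),
$$\langle y_j,t(z')\rangle=\alpha_j\gamma_j+\langle x,A(\xi\circ\gamma)\rangle=\alpha_j\gamma_j+O(\varepsilon).$$
Since $t(z')=s(z')b+\Pi t(z')$, it follows that
$$\alpha_j\langle w_j,z'\rangle=\beta_js(z')+O(\varepsilon).\tag{6}$$

For $j\ne l$, use (F2) to choose $z'$ and $z''$ taking the values $(1,0)$ and $(0,1)$ on $(w_j,w_l)$. Then (6) gives
$$\alpha_j=\beta_js(z')+O(\varepsilon),\qquad\alpha_l=\beta_ls(z'')+O(\varepsilon),\qquad\beta_ls(z')=O(\varepsilon).$$
Multiplying the first two relations and using the third gives $\alpha_j\alpha_l=O(\varepsilon)$.

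**A large coordinate determines $b$.** Choose $z'$ with $\gamma_j=1$. By (F3),
$$\alpha_jt(z')-\alpha_j^2b_j=\sum_{l\ne j}\alpha_j\alpha_l\gamma_lb_l=O(\varepsilon).$$
Applying $\Pi$ gives $\alpha_j^2\Pi b_j=O(\varepsilon)$. Modulo $|b|^2=1$ we have $|\phi-\phi_j|^2=2|\Pi b_j|^2$. Therefore
$$\mathcal P\vdash\alpha_j^4|\phi-\phi_j|^2\lesssim\varepsilon^2.\tag{7}$$

**Some coordinate is large.** Now let $\gamma=W^\top z$ for the $z$ in $\mathcal P$. Set $\omega_j=|\gamma_j|$ if $p=1$, and $\omega_j=1$ if $p=2$. In both cases the $\omega_j$ are constants, and $\mathcal P$ proves
$$\sum_j\omega_j\alpha_j^2\le\kappa^4,\qquad\alpha_j^2\le\kappa^2,\qquad|\gamma_j|^p\le\kappa^2\omega_j.\tag{8}$$

Let $\hat t=\hat M(x,\cdot,z)$. Expanding $|\hat t-b/(2\kappa)|^2\ge0$ shows that $\mathcal P\vdash|\hat t|^2\ge1/(4\kappa^2)$. The noise bound gives $\mathcal P\vdash|\hat t-t(z)|^2\le\kappa^2\varepsilon^2$. So $\mathcal P\vdash|t(z)|^2\ge1/(16\kappa^2)$.

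For $p=2$, the displayed inequalities in (F3) are also provable with variable $z$. Combining them with the univariate inequality $\alpha_j^2\le\delta+\alpha_j^6/\delta^2$ gives
$$\mathcal P\vdash\quad\frac1{16\kappa^2}\le\kappa^2\sum_j|\gamma_j|^p\alpha_j^2\le\kappa^4\delta+\frac{\kappa^4}{\delta^2}\sum_j\omega_j\alpha_j^6 .$$
Taking $\delta=1/(32\kappa^6)$ proves $\sum_j\omega_j\alpha_j^6\ge\kappa^{-2c}$ for an absolute $c$.

Put $h_j=\kappa^c\sqrt{\omega_j}\,\alpha_j^3$. Together with (7) and (8), this proves (1) with $P\lesssim1$ and $\zeta\lesssim\varepsilon$. A large $C_0$ ensures $\zeta\le P^{-7}$.

**Recovering the terms.** Apply Lemma 2 to each system, merge duplicates, and take top eigenvectors. This gives one vector $\tilde b_j=\pm b_j+O(\varepsilon)$ for each $j$. Exchanging the first two modes gives vectors $\tilde a_j=\pm a_j+O(\varepsilon)$, in some other order. In the analysis, we absorb the signs into $w_j$.

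By (F1), a convex program finds $\tilde x_j$ with $|\tilde x_j|\le\kappa$ and $\|\tilde A^\top\tilde x_j-e_j\|_\infty\lesssim\varepsilon$. Find $\tilde y_j$ likewise. Then
$$\|A^\top\tilde x_j-e_j\|_\infty\lesssim\varepsilon,\qquad\|B^\top\tilde y_j-e_j\|_\infty\lesssim\varepsilon.\tag{9}$$
By (F3), $\hat M(\tilde x_i,\tilde y_j,\cdot)$ is within $O(\varepsilon)$ of $\mathbf 1_{i=j}\,w_j$ in $\ell_q$. Since $\|w_j\|_q\ge1/\kappa$, this matches the two lists. It also gives $\tilde w_j$ with $\|\tilde w_j-w_j\|_q\lesssim\varepsilon$.

Lemma 2 is called at most $2n$ times, so the failure probability is below $0.1$. ∎

### Proof for Theorem 6(b)

We keep the conventions and estimates of part (a). For $\Delta=(\Delta_A,\Delta_B,\Delta_W)$, define
$$\nu(\Delta)=\max_j\max\{|\Delta a_j|,\,|\Delta b_j|,\,\|\Delta w_j\|_q\},$$
$$\|\Delta\|_*=\max\{\|\Delta_A\|_{p\to2},\,\|\Delta_B\|_{p\to2},\,\|\Delta_W^\top\|_{p\to2}\}.$$
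Then $\nu(\Delta)\le\|\Delta\|_*$. We repeatedly use
$$\|U\odot V\|\le\|V\|\max_j|u_j|,\tag{10}$$
which follows from $\|U\,\mathrm{diag}(f)V^\top\|_F\le\|V\|\,\|U\,\mathrm{diag}(f)\|_F$.

**The domain.** Let $\mathcal D$ be the convex set of triples $(A',B',W')$ that

- lie within $\nu$-distance $\kappa^c\varepsilon$ of $(\tilde A,\tilde B,\tilde W)$;
- satisfy (C1) with constant $2\kappa$, and have $\|A'\|,\|B'\|\le2L$;
- have $\langle\tilde x_j,a_j'\rangle=\langle\tilde y_j,b_j'\rangle=1$ for all $j$.

For a suitable absolute $c$, rescaling the true columns by factors $1+O(\varepsilon)$ gives a point $\theta^*\in\mathcal D$ with the true rank-one terms.

Every point of $\mathcal D$ satisfies (9), and satisfies (F2) with constant $2\kappa$. By (10), the Khatri–Rao products in (C3) differ from the true ones by $O(\varepsilon L)$ in spectral norm. So every point also satisfies (C3) with constant $2\kappa$.

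**The Jacobian.** For the rest of this proof, $\theta=(A,B,W)$ denotes an arbitrary point of $\mathcal D$. Put
$$J_\theta\Delta=[\Delta_A,B,W]+[A,\Delta_B,W]+[A,B,\Delta_W].$$
We claim that if $\langle\tilde x_j,\Delta a_j\rangle=\langle\tilde y_j,\Delta b_j\rangle=0$ for all $j$, then
$$\|\Delta\|_*\lesssim\|J_\theta\Delta\|_{(p)}.\tag{11}$$

Write $E=J_\theta\Delta$ and $\vartheta=\|E\|_{(p)}+\varepsilon L\|\Delta\|_*$. For $\|z\|_p\le2\kappa$, put $\gamma=W^\top z$ and $d=\Delta_W^\top z$. Then $\|\gamma\|_p\lesssim1$ and $|d|\lesssim\|\Delta\|_*$.

Expand $E(\cdot,\tilde y_j,z)$ using $B^\top\tilde y_j=e_j+\xi$. The terms $\Delta_A(\xi\circ\gamma)$ and $A(\xi\circ d)$ are $O(\varepsilon L\|\Delta\|_*)$. Hence
$$\gamma_j\Delta a_j+A\big((\Delta_B^\top\tilde y_j)\circ\gamma\big)+d_ja_j=O(\vartheta).\tag{12}$$
Since $\|\Delta_B^\top\tilde y_j\|_q\lesssim\|\Delta\|_*$, Hölder's inequality gives $\|(\Delta_B^\top\tilde y_j)\circ\gamma\|_1\lesssim\|\Delta\|_*$. Pairing (12) with $\tilde x_i$ and using (9) therefore gives
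$$\gamma_j\langle\tilde x_i,\Delta a_j\rangle+\gamma_i\langle\tilde y_j,\Delta b_i\rangle+\mathbf 1_{i=j}\,d_j=O(\vartheta).$$

We draw three conclusions.

1. For $i=j$, the first two terms vanish. As $z$ is arbitrary, $\|\Delta w_j\|_q\lesssim\vartheta$.
2. For $i\ne j$, choose $z$ with $\gamma_i=1$ and $\gamma_j=0$. This gives $\|\Delta_B^\top\tilde y_j\|_\infty\lesssim\vartheta$.
3. Return to (12) with $\gamma_j=1$. By (C1) and the first two conclusions, $|\Delta a_j|\lesssim\vartheta$.

The same holds for $\Delta b_j$ by symmetry. Thus $\nu(\Delta)\lesssim\vartheta$.

Next, viewing matrices as vectors,
$$(A\odot B)d=E(\cdot,\cdot,z)-(\Delta_A\odot B)\gamma-(A\odot\Delta_B)\gamma .$$
The last two terms are $O(\nu(\Delta))$, by the triangle inequality if $p=1$ and by (10) if $p=2$. So (C3) gives $\|\Delta_W^\top\|_{p\to2}\lesssim\vartheta$.

If $p=1$, the norms $\|\Delta_A\|_{1\to2}$ and $\|\Delta_B\|_{1\to2}$ are at most $\nu(\Delta)$. If $p=2$, the preceding argument in the other two modes bounds $\|\Delta_A\|$ and $\|\Delta_B\|$ by $O(\vartheta)$. Hence
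$$\|\Delta\|_*\lesssim\|E\|_{(p)}+\varepsilon L\|\Delta\|_* .$$
Since $\varepsilon L$ is small, (11) follows.

**The iteration.** Let $\Delta=\theta^*-\theta$, so that $\nu(\Delta)\lesssim\varepsilon$. Then
$$M-[A,B,W]-J_\theta\Delta=[\Delta_A,\Delta_B,W^*]+[\Delta_A,B,\Delta_W]+[A,\Delta_B,\Delta_W].$$
Each term on the right has $(p)$-norm $O(\varepsilon L\|\Delta\|_*)$.

- For $p=1$, use the $\ell_1$ bound on the rows of $W^*$ in the first term, and (10) in the other two.
- For $p=2$, each flattening is one factor times the transposed Khatri–Rao product of the other two. That product contains a factor from $\Delta$. Bound this factor by $\nu(\Delta)$ using (10), and the remaining two by their spectral norms.

Start anywhere in $\mathcal D$, and repeatedly replace $\theta$ by
$$\theta^+\in\arg\min_{\theta'\in\mathcal D}\big\|\hat M-[A,B,W]-J_\theta(\theta'-\theta)\big\|_{(p)} .$$
This is a semidefinite program. Its objective at $\theta^*$ is at most $\eta+O(\varepsilon L\|\theta-\theta^*\|_*)$. The triangle inequality and (11) give
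$$\|\theta^+-\theta^*\|_*\lesssim\eta+\varepsilon L\|\theta-\theta^*\|_* .$$
For large $C_0$, the coefficient of the last norm is at most $1/2$. The initial error is $O(1)$. After $s+c\log\kappa$ iterations, each rank-one term has error at most $O(\eta)+2^{-s}$. ∎

### Proof for Theorem 4

Apply Theorem 6(b) with $p=2$, $L=\kappa$ and $\eta=0$. If two triples in the class give the same tensor, one run succeeds for both with probability at least $0.8$. They therefore have equally many terms, matching to within $2^{1-s}$ for every $s$. So their terms coincide. ∎

### Proof for Theorem 2

Conditions (C1)–(C3) hold with $p=1$. Splitting the columns into blocks of size $k$ gives $\|A\|,\|B\|\le L:=\kappa\sqrt{\lceil r/k\rceil}$. Then $L^2/k\le2\kappa^{2-C}$, so Theorem 6(b) applies. As in the proof of Theorem 4, two models with the same observable law have the same rank-one terms. After relabeling, $b_j'\otimes w_j'=\sigma_j\,b_j\otimes w_j$ for some scalars $\sigma_j$.

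The vectors $b_j\otimes w_j$ are linearly independent. Indeed, in the normalization of Theorem 6, suppose $\sum_lf_l\,b_l\otimes w_l=0$, and choose $j$ maximizing $|f_j|$. Contracting with $y_j$ and the $z$ of (F2), then using Hölder's inequality, gives $|f_j|\lesssim k^{-1/2}|f_j|$. So $f=0$.

For any bounded measurable function $g$, both models give the same value to
$$\big(\mathbb E[g(R_1)R_2\mid\tilde Y=u]\big)_u=\sum_j\mathbb E[g(R_1)\mid Z=j]\;b_j\otimes w_j .$$
Taking $g=1$ shows $\sigma_j=1$. General $g$ then shows that the laws of $R_1$ given $Z$ agree, and the same holds for $R_2$. Hence $a_j$ and $b_j$ agree, and so does $w_j$. Together with the law of $\tilde Y$, these determine the joint law.

For estimation, Chebyshev's inequality shows that polynomially many samples estimate $M$ and the label probabilities $\pi(u)$ to any inverse-polynomial accuracy. Theorem 6(b) then estimates a multiple $\bar w_j$ of $w_j$ with $\|\bar w_j\|_\infty\ge\kappa^{-3}$. Bayes' rule gives
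$$t_j(u)=\frac{\pi(u)\bar w_j(u)}{\sum_v\pi(v)\bar w_j(v)} .$$
The denominator has absolute value at least $\pi_0\kappa^{-3}$, so errors grow only by a polynomial factor. ∎

### Proof for Corollary 7

Prepend the constant coordinate 1 to both features. Then (C1) and (C2) hold with $p=1$ and constant $2\kappa$. The $(1,1,u)$ entry of the $j$-th rank-one term is $w_j(u)$. Apply Theorem 6(a). ∎

### Proof for Theorem 3

Let $d=4^m\ge256$, $\tau=d^{-1/4}$ and $k=\sqrt d/4$. Write $J$ for an all-ones matrix. The matrix $H=(J_4/2-I_4)^{\otimes m}$ is orthogonal, has entries $\pm d^{-1/2}$, and fixes $\mathbf 1$.

Let $g_1,\dots,g_{2d}$ be the columns of $[I\ H]$. Put $s_l=1$ for $l\le d$ and $s_l=-1$ otherwise. Then
$$\sum_ls_lg_lg_l^\top=0,\qquad\sum_ls_lg_l=0,\qquad\sum_ls_l=0,\qquad\sum_lg_l=2\cdot\mathbf 1.\tag{13}$$

**The models.** The states are $0$ and the pairs $(i,l)\in\{1,2\}\times[2d]$, so $r=4d+1=64k^2+1$. A superscript $(i)$ places a vector in the $i$-th of two orthogonal copies of its space. Let $e,e'$ be two further orthonormal vectors, and put $\beta=(\tau^3\mathbf 1,1)$. For a parameter $\lambda$, set
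$$a_{i,l}=g_l^{(i)}+\tau s_le,\qquad a_0=e'+\lambda e,$$
$$b_{i,l}=(g_l,\tau)^{(i)},\qquad b_0=\beta^{(1)}-(1-\tau)\beta^{(2)} .$$
By (13),
$$\sum_ls_l\,(1,a_{i,l})\otimes(1,b_{i,l})=2\sqrt d\;(0,e)\otimes(\tau^{-1},\beta^{(i)}).$$
Put $f_0=0$, $f_{1,l}=s_l/(2\sqrt d)$ and $f_{2,l}=-(1-\tau)f_{1,l}$. Then
$$\sum_jf_j\,(1,a_j)\otimes(1,b_j)=(0,e)\otimes(1,b_0).\tag{14}$$

Take $K=r$ equally likely labels. Let $W^0=I/2+J/(2r)$ and $w_j^\lambda=w_j^0-\lambda f_jw_0^0$. Since $\sum_jf_j=0$, the rows of $W^\lambda$ are probability vectors for small $\lambda$. By (14), the tensor $\sum_j(1,a_j)\otimes(1,b_j)\otimes w_j^\lambda$ does not depend on $\lambda$.

Let each feature take values at the vertices of a fixed large simplex, with probabilities equal to the barycentric coordinates of its conditional mean. These probabilities are affine in the mean. Hence the observable law does not depend on $\lambda$. The rows $t_j$, which are proportional to $w_j^\lambda$, do change.

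**Informativeness.** It suffices to check the conditions strictly at $\lambda=0$.

Let $v=(v_0,v')$ be $k$-sparse, with $v'\in\mathbb R^{2d}$. Gershgorin's theorem and Cauchy–Schwarz give
$$\tfrac34|v'|^2\le\Big|\sum_lv'_lg_l\Big|^2\le\tfrac54|v'|^2,\qquad\tau\|v'\|_1\le\tfrac12|v'| .$$
Applying these bounds across both copies shows that $A$ scales $k$-sparse vectors by factors between $0.8$ and $1.3$.

For $B$, consider $\sum_lv'_l(g_l,\tau)+v_0\beta$. Since $|\tau^3\mathbf 1|=\tau\le1/4$, its two blocks have norms at least $0.86|v'|-|v_0|/4$ and $|v_0|-|v'|/2$. Adding these shows that its norm is at least $|v|/4$. By the triangle inequality, its norm is at most $2.1|v|$. Combining the two copies, $B$ scales $k$-sparse vectors by factors between $1/4$ and $3$.

The Gram matrix of $A\odot B$ is block diagonal, and the block of state $0$ is at least 1. Let $\Sigma$ be the Gram matrix of the $g_l$. Each other block is
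$$(\Sigma+\tau^2ss^\top)\circ(\Sigma+\tau^2J)\succeq\Sigma\circ\Sigma+\frac{ss^\top}d=I+\frac{J+ss^\top}{2d}\succeq I .$$

Finally, every $2\times2$ principal submatrix of $W^0$ is at least $I/2$. Thus $\|W^0v\|_\infty\ge|v|/(2\sqrt2)$ for 2-sparse $v$. ∎

### Proof for Proposition 5

Put $r=\kappa$ and $\theta_j=\lambda+2\pi j/r$. Let $w_j=(1,\cos\theta_j,\sin\theta_j)$ and
$$a_j=b_j=r^{-1/2}\Big(1,\ \big(\sqrt2\cos l\theta_j,\ \sqrt2\sin l\theta_j\big)_{1\le l<r/2}\Big).$$
Each entry of $a_j\otimes b_j\otimes w_j$ is a trigonometric polynomial in $\theta_j$ of degree less than $r$. So the sum over $j$ does not depend on $\lambda$, although the terms do.

We have $A^\top A=I-ss^\top/r$ with $s_j=(-1)^j$. Hence $\|A\|=1$, and $|Af|^2\ge|f|^2/2$ for $(r/2)$-sparse $f$. Also $\|W\|^2=r$, and any two columns of $W$ have $\sigma_{\min}^2\ge1-\cos(2\pi/r)\ge r^{-2}$.

The Gram matrix of $A\odot B$ is $(1-2/r)I+J/r^2\succeq I/2$. With $S=\mathrm{diag}(s)$, the Gram matrices of $A\odot W$ and $B\odot W$ equal $2I-SW^\top WS/r\succeq I$. All these triples therefore lie in the class, with $k=\kappa/2$. ∎
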